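\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{\mathbf s}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bmode}{\mathbf m}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\hskip0.8cm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[RL with LFA and LQ Control Can Cycle and Be Chaotic]{Reinforcement Learning with Linear Function Approximation and LQ Control Can Cycle and Be Chaotic}
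\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear-quadratic (LQ) control is a very favourable setting for temporal difference learning. Quadratic features are closed under Bellman backups, and the optimal value function is the only positive definite equilibrium of learning. Szita and L\H{o}rincz stated that greedy TD(0) and Sarsa(0) converge in this setting. We prove that they need not. On an open set of stable single-input systems, the weights approach a limit cycle on which the cost exceeds the optimum by an arbitrarily large factor. With more states and inputs, the mean learning dynamics can approximate any smooth flow on a closed manifold, up to one extra rotation, on an attracting invariant manifold. In particular, it can be chaotic. The results persist under small noise and Kalman filtering.
\end{abstract}

\maketitle

\section{Introduction}

Temporal difference (TD) methods with linear function approximation (LFA) are well understood when the policy is fixed. They converge if they are trained on the trajectories of that policy \cite{TVR}, and may be unstable otherwise \cite{Baird,Werbos}. In control, the policy changes with the weights. On finite problems on-policy training keeps the weights bounded \cite{Gordon01,ZTL,Meyn}, but they may oscillate \cite{Gordon96,GT,Satpathy}. Fairbank and Alonso \cite{FA} obtained divergence under a greedy policy with a specially designed approximator. Recently, Mehta and Meyn \cite{MM} showed that a second equilibrium can exist even if the optimal value function is representable. These control examples use features that are not closed under Bellman backups.

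In LQ control with quadratic features this defect is absent. Convergence is known there for least-squares policy iteration \cite{Bradtke,KTR}, for matrix-valued backups \cite{DMZ,NaLee}, and, under stability assumptions, for actor-critic methods \cite{ZhouLu}. Szita and L\H{o}rincz \cite{SL} considered the plain algorithms, which act greedily and make one gradient-type update per transition. They stated that TD(0) and Sarsa(0) converge if the initial estimate dominates the optimal one, and that a Kalman filter can be added. Their argument needs a matrix of the form $E-\norm{E}I$ to be positive definite, which is impossible. To our knowledge, the question has remained open.

We answer it in the negative. The answer matters for three reasons. (i) Exact representation, on-policy sampling and a unique, locally stable equilibrium are together not enough for TD control to converge. (ii) The failure occurs with bounded, positive definite estimates and stabilizing controllers, and it survives arbitrarily small learning rates. Safeguards that enforce these properties do not remove it. (iii) The long-run behaviour is not limited to oscillation: it can imitate any smooth flow on a closed manifold.

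The main new step is to find a feedback loop, made of a freely chosen linear filter and a squaring element, inside the mean TD update. The idea of programming a system through fast auxiliary variables comes from the realization of vector fields in dissipative equations \cite{Polacik,Vakulenko}; see \cite{AFP} for a universality theorem on learning in games. We pass from the mean update to the algorithm by the ODE method \cite{Benaim,Borkar}.

\section{The LQ control problem}

We use the model of \cite{SL}. The state $\bx_t\in\Real^n$ and the control $\bu_t\in\Real^m$ obey
\[
 \bx_{t+1}=F\bx_t+G\bu_t .
\]
At each time the episode ends with probability $p\in(0,1)$, at the cost $c_f(\bx_t)=\bx_t^TQ^f\bx_t$. Otherwise a step is made, at the cost $c(\bx_t,\bu_t)=\bx_t^TQ\bx_t+\bu_t^TR\bu_t$. The matrices $Q,R,Q^f$ are positive definite, and we put $\gamma=1-p$. An \emph{LQ problem} is a tuple $(F,G,Q,R,Q^f,p)$. The restart rule is not specified in \cite{SL}. We start every episode from an independent standard Gaussian state, so that all directions are excited.

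A matrix is \emph{stable} if its spectral radius is below one. We only consider stable $F$. Inequalities between symmetric matrices refer to the semidefinite order.

\subsection{The cost-to-go function}

The optimal cost-to-go function $V^*(\bx)=\bx^T\Pi^*\bx$ is the unique nonnegative quadratic form satisfying
\begin{equation}\label{e:bellman}
 V^*(\bx)=p\,c_f(\bx)+\gamma\min_{\bu}\bigl(c(\bx,\bu)+V^*(F\bx+G\bu)\bigr).
\end{equation}
TD(0) keeps an estimate $\bx^T\Pi\bx$ and uses the greedy gain
\[
 L_\Pi=-(R+G^T\Pi G)^{-1}G^T\Pi F .
\]
Let $L^*=L_{\Pi^*}$. Let $J(L)$ be the expected cost of an episode under $\bu=L\bx$, and let $J^*=J(L^*)$. If $F+GL$ is stable, completing the square in \eqref{e:bellman} gives
\begin{equation}\label{e:regret}
\begin{gathered}
 J(L)-J^*=\sum_{k\ge0}\gamma^k\,\Ex\,\bx_k^T\Delta(L)\bx_k,\\
 \Delta(L):=\gamma(L-L^*)^T(R+G^T\Pi^*G)(L-L^*),
\end{gathered}
\end{equation}
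where $\bx_k=(F+GL)^k\bx_0$.

\subsection{Sarsa}

The optimal action-value function
\[
 p\,c_f(\bx)+\gamma\bigl(c(\bx,\bu)+V^*(F\bx+G\bu)\bigr)
\]
is a quadratic form in $(\bx,\bu)$, with matrix $\Theta^*$. Sarsa(0) keeps an estimate $\Theta$ and uses the greedy gain $L_\Theta=-\Theta_{22}^{-1}\Theta_{21}$. For exploration, the first control of each episode is standard Gaussian. The later controls are greedy, so this algorithm is also Q-learning. Exploration noise at every step is added in Section~\ref{s:kalman}.

We treat the two algorithms together. For TD(0) put $\bs=\bx$ and $W=\Pi$. For Sarsa(0) put $\bs=(\bx,\bu)$ and $W=\Theta$. We allow a constant feature, so the weight is $w=(W,b)$ and the estimate is
\[
 V_w(\bs)=\bs^TW\bs+b .
\]
The optimal weight is $w^*=(W^*,0)$. Everything below also holds without the offset $b$, as in \cite{SL}: set $b=0$ and delete its equation. The algorithms are shown in Fig.~\ref{f:alg}. Where the greedy gain is undefined, any convention may be used.

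\begin{figure}[ht]
\begin{tabular}{l}
\hline\hline\\[-2mm]
choose $w_0$ and draw $\bs_0\sim N(0,I)$\\
for $t=0,1,2,\dots$\\
\s with probability $p$:\\
\s\s $\delta_t=c_f(\bx_t)-V_{w_t}(\bs_t)$, and draw $\bs_{t+1}\sim N(0,I)$\\
\s otherwise:\\
\s\s TD(0): \ $\bu_t=L_{W_t}\bx_t$, \ $\bx_{t+1}=F\bx_t+G\bu_t$\\
\s\s Sarsa(0): \ $\bx_{t+1}=F\bx_t+G\bu_t$, \ $\bu_{t+1}=L_{W_t}\bx_{t+1}$\\
\s\s $\delta_t=c(\bx_t,\bu_t)+V_{w_t}(\bs_{t+1})-V_{w_t}(\bs_t)$\\
\s $w_{t+1}=w_t+\alpha_t\delta_t\,(\bs_t\bs_t^T,\,1)$\\[2mm]
\hline\hline
\end{tabular}
\caption{Greedy TD(0) and Sarsa(0) with quadratic features}\label{f:alg}
\end{figure}

A \emph{schedule} is a deterministic nonincreasing sequence $\alpha'_t>0$ with
\[
 \sum_t\alpha'_t=\infty,\qquad \sigma:=\Bigl(\sum_t(\alpha'_t)^2\Bigr)^{1/2}<\infty .
\]
The learning rate is either $\alpha_t=\alpha'_t$ or the capped rate $\alpha_t=\min\{\alpha'_t,\norm{\bx_t}^{-4}\}$ of \cite{SL}. In both cases
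\begin{equation}\label{e:cap}
 0\le\alpha'_t-\alpha_t\le(\alpha'_t)^2\norm{\bs_t}^4 .
\end{equation}

\subsection{The mean field}

If the weight is frozen, then $\bs_{k+1}=A_W\bs_k$ within an episode. By \eqref{e:bellman}, the conditional mean of the TD error is
\begin{equation}\label{e:D}
 \bar\delta(\bs)=\bs^TD\bs-pb,\qquad D=\gamma A_W^TEA_W-E+\Delta_W,\qquad E=W-W^* .
\end{equation}
For TD(0), $A_W=F+GL_W$ and $\Delta_W=\Delta(L_W)$. For Sarsa(0),
\[
 A_W=\begin{pmatrix}I\\L_W\end{pmatrix}(F\;\;G),\qquad
 \Delta_W=\gamma\,(F\;\;G)^T\Delta(L_W)(F\;\;G).
\]
The \emph{mean field} is the expected total update of a frozen episode,
\begin{equation}\label{e:h}
 h(w)=\sum_{k\ge0}\gamma^k\,\Ex\bigl[\bar\delta(\bs_k)\,(\bs_k\bs_k^T,\,1)\bigr],\qquad \bs_k=A_W^k\bs_0 .
\end{equation}
We consider it where $W>0$ and $F+GL_W$ is stable, and call $\dot w=h(w)$ the \emph{mean flow}. The following standard argument (cf.\ \cite{TVR}) explains why one expects convergence.

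\begin{lem}\label{l:local}
If $F+GL^*$ is stable, then $w^*$ is the only equilibrium of the mean flow, and it is locally exponentially stable.
\end{lem}

\begin{proof}
The inner product of $h(w)$ with $(D,-pb)$ is $\sum_k\gamma^k\Ex\,\bar\delta(\bs_k)^2$. Hence $h(w)=0$ exactly when $D=0$ and $b=0$, which is the Bellman equation.

For $0<\gamma\le1$ and real $e_k$ with $\sum_k\gamma^ke_k^2<\infty$, the bound $2\gamma e_ke_{k+1}\le e_k^2+\gamma e_{k+1}^2$ gives
\begin{equation}\label{e:diss}
 \sum_{k\ge0}\gamma^ke_k(\gamma e_{k+1}-e_k)\le-\tfrac12e_0^2 .
\end{equation}
Take $e_k=\bs_k^TE\bs_k+b$ along the optimal trajectory. Since $\Delta_W=O(\norm E^2)$, the quadratic form of the Jacobian of $h$ at $w^*$ is at most $-\frac12\Ex e_0^2$. It is therefore negative definite.
\end{proof}

\section{Non-convergence}

Fix either algorithm, with or without the offset, and with either learning rate.

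\begin{thm}\label{t:cycle}
Let $0<\eps<1/2$. There is a nonempty open set of LQ problems with $n=7$ and $m=1$, each with the following properties. The matrices $F$ and $F+GL^*$ are stable. The mean flow has an asymptotically stable periodic orbit $\cM$ with
\[
 \min_{w\in\cM}J(L_W)<(1+\eps)J^*,\qquad \max_{w\in\cM}J(L_W)>J^*/\eps .
\]
Moreover, there is an open set $U\supset\cM$ such that:
\begin{enumerate}
\item[(i)] For each compact $\cK\subset U$ there is a constant $c_\cK$ such that, for every $w_0\in\cK$ and every schedule, the following holds with probability at least $1-c_\cK\sigma$. The weights are bounded, all $W_t$ are positive definite, and all $F+GL_{W_t}$ are contractions in one fixed norm. The limit points of $w_t$ form a nonempty subset of $\cM$ that is invariant under the mean flow.
\item[(ii)] $U$ contains weights with $W^*<W<(1+\eps)W^*$ and weights with $(1-\eps)W^*<W<W^*$. For TD(0) it also contains $(Q^f,0)$.
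\item[(iii)] For TD(0), for every initial weight and every schedule, there is a positive probability that the weights are bounded and their limit points form a nonempty invariant subset of $\cM$.
\end{enumerate}
\end{thm}

The only nonempty invariant subset of a periodic orbit is the whole orbit. Thus the algorithm finds a nearly optimal controller and loses it again, infinitely often. For $\alpha'_t=1/(t+t_0)$, the probability in (i) tends to one as $t_0\to\infty$. Part (iii) applies even to $\Pi_0=0$ and to $\Pi_0=\Pi^*$.

Cycles are only the simplest possibility.

\begin{thm}\label{t:main}
Let $f$ be a smooth vector field on a closed manifold $\cN$, and let $0<\eps<1/2$. For some $n$ and $m$ there is a nonempty open set of LQ problems, with $F$ and $F+GL^*$ stable, whose mean flow has an asymptotically stable invariant $C^1$ manifold $\cM$ with the following properties. Some $C^1$ diffeomorphism $\cM\to S^1\times\cN$ carries $h$ to a $C^1$ vector field $g$ with
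\begin{equation}\label{e:close}
 \norm{g-(\omega,\tau f)}_{C^1}<\tau\eps
\end{equation}
for some constants $\omega>\tau>0$. Everywhere on $\cM$ we have $J(L_W)>J^*/\eps$. Statements (i)--(iii) of Theorem~\ref{t:cycle} hold for some open $U\supset\cM$.
\end{thm}

Here $\tau$ is a change of the time unit, and $\omega$ is the speed of a rotation of the circle. Both theorems are proved in Appendix~\ref{a:proof}.

\begin{cor}
On an open set of LQ problems, the mean flow has an attracting invariant manifold on which its topological entropy is positive.
\end{cor}

\begin{proof}
Let $f$ generate the suspension of the torus automorphism $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. For small $\eps$, the torus $S^1\times\mathbb T^2$ is a global cross-section for every convex combination of $g$ and $(\omega,\tau f)$. The return map of $g$ is therefore homotopic to $\mathrm{id}\times A$. By Manning's theorem \cite{Manning}, the entropy of a continuous self-map of a closed manifold is at least the logarithm of its spectral radius on first homology. That radius is $(3+\sqrt5)/2$, and the return times are bounded.
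\end{proof}

\begin{cor}
The conditions that $W_0\ge W^*$ and that $\norm{F+GL}\le1/\sqrt{1-p}$ for some $L$ do not imply convergence to the optimal policy under capped learning rates. Thus the convergence assertions of Theorems 3.1 and 3.2 of \cite{SL} fail.
\end{cor}

\begin{proof}
In the problem constructed for Theorem~\ref{t:main}, $m=n-1$, the last row of $F$ is $(0,\dots,0,1-p^2)$, and the last row of $G$ is zero. By openness we may make the upper square block of $G$ invertible. Then $F+GL=\diag(0,\dots,0,1-p^2)$ for some $L$. Now use (i) and (ii).
\end{proof}

The mechanism is as follows. The plant has one slow mode. The TD error along this mode contains the excess cost of the current policy, which is the square of a linear function of the weight error. The slow mode is not orthogonal to the other modes, so the update leaks into the weights that determine the policy. The transient at the start of each episode acts on these weights as a stable linear filter, which can be tuned to resonate. This closes the loop.

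Our examples have small $p$ and expensive controls, and we do not claim that failure is typical. The theorems also say nothing about matrix gains or about other data-dependent learning rates.

\section{Kalman filter LQ control}\label{s:kalman}

Suppose now that
\[
 \bx_{t+1}=F\bx_t+G\bu_t+\xi_t,\qquad \mathbf o_t=H\bx_t+\zeta_t,
\]
and that only $\mathbf o_t$ is observed. The noises are independent centred Gaussians with covariances $\Omega^\xi$ and $\Omega^\zeta>0$. At the start of an episode the prior mean $\hat\bx_0$ is standard Gaussian, and $\bx_0-\hat\bx_0\sim N(0,\Sigma_0)$ is independent of it. With $k$ counting the steps of the episode, the filter is
\begin{align*}
 \hat\bx_{k+1}&=F\hat\bx_k+G\bu_k+K_k(\mathbf o_k-H\hat\bx_k),\\
 K_k&=F\Sigma_kH^T(H\Sigma_kH^T+\Omega^\zeta)^{-1},\\
 \Sigma_{k+1}&=\Omega^\xi+F\Sigma_kF^T-K_kH\Sigma_kF^T .
\end{align*}
As in \cite{SL}, the algorithm uses $\hat\bx_t$ in place of $\bx_t$, and adds independent exploration noise $\nu_t\sim N(0,\Omega^\nu)$ to each greedy control. The mean field is again the expected total update of a frozen episode. The symbols $J$ and $W^*$ keep their noise-free meaning.

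\begin{thm}\label{t:kalman}
For each problem in the open sets of Theorems~\ref{t:cycle} and \ref{t:main}, the conclusions also hold for the filtered algorithm, for all $H$ and $\Omega^\zeta$, provided that $\Omega^\xi$, $\Sigma_0$ and $\Omega^\nu$ are small enough.
\end{thm}

\begin{proof}
The estimation errors do not depend on the controls. The terms $K_k(\mathbf o_k-H\hat\bx_k)$ are independent centred Gaussians, with covariances $K_kH\Sigma_kF^T\le F\Sigma_kF^T$. Since $\Sigma_{k+1}\le\Omega^\xi+F\Sigma_kF^T$ and $F$ is stable, these covariances are uniformly small. The filtered algorithm is thus the algorithm of Fig.~\ref{f:alg} with small Gaussian disturbances of the states and controls. Appendix~\ref{a:proof} covers this case.
\end{proof}

\appendix

\section{Attracting manifolds}

Let $\varphi^t$ be the flow of a smooth vector field $X$ on an open subset of a Euclidean space. Let $\cM$ be a compact invariant $C^1$ submanifold without boundary. Its normal spaces are the quotients of the ambient space by its tangent spaces. We call $\cM$ \emph{normally attracting} if, for some $\delta>0$, uniformly on $\cM$ as $t\to\infty$,
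\begin{itemize}
\item $D\varphi^{-t}$ has norm $O(e^{(1/2-\delta)t})$ on the tangent spaces, and
\item $D\varphi^t$ has norm $O(e^{-(1/2+\delta)t})$ on the normal spaces.
\end{itemize}
This is normal hyperbolicity with the gap placed at $1/2$, and it does not depend on the coordinates.

A \emph{readout} is a smooth map $\pi$ from a neighbourhood of $\cM$ to a closed manifold that restricts to a diffeomorphism on $\cM$. The \emph{induced field} $(D\pi\,X)\circ(\pi|_\cM)^{-1}$ is of class $C^1$.

We use two classical theorems.

\emph{Persistence} \cite{Fenichel71,HPS}. A normally attracting manifold $\cM$ is asymptotically stable. Every diffeomorphism sufficiently $C^1$-close to $\varphi^1$ near $\cM$ has an invariant $C^1$ manifold that is $C^1$-close to $\cM$, satisfies estimates of the above form, and attracts a fixed neighbourhood of $\cM$. The same holds for vector fields $C^1$-close to $X$. It follows that a readout remains a readout, that the induced field changes little in $C^1$, and that a given compact subset of the basin remains in the basin.

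\emph{Slow manifolds} \cite{Fenichel79}. Let $\dot x=f_1(x,y)$, $\dot y=\lambda f_2(x,y,1/\lambda)$ be smooth. Suppose that $f_2(x,\phi(x),0)=0$ for a smooth $\phi$, and that the eigenvalues of $D_yf_2$ at these points have negative real parts. Then, over any compact region and for large $\lambda$, there is a locally invariant graph $y=\phi_\lambda(x)$. It attracts at a rate of order $\lambda$, and $\phi_\lambda\to\phi$ in $C^r$ for every fixed $r$.

\begin{lem}\label{l:tools}
\begin{enumerate}
\item[(a)] Suppose that $\cM$ is normally attracting within an invariant submanifold, whose own normal spaces along $\cM$ contract at an exponential rate above $1/2$. Then $\cM$ is normally attracting in the whole space.
\item[(b)] Let $\cM$ be normally attracting. Append an equation $\dot y=-By+\psi(x)$, where $\psi$ is smooth and the eigenvalues of $B$ have real parts above $1/2$. Then a $C^1$ graph over $\cM$ is normally attracting, and its basin contains all $(x,y)$ with $x\in\cM$.
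\item[(c)] In the slow manifold theorem, let $\cM$ be normally attracting for $\dot x=f_1(x,\phi(x))$. For large $\lambda$ the full system has a normally attracting manifold near the graph of $\phi$ over $\cM$. For a readout depending on $x$ only, the induced fields converge in $C^1$.
\item[(d)] Let $\mathcal R_\theta=e^{\theta\mathcal J}$ be orthogonal and $2\pi$-periodic in $\theta$. Let $Z$ be a polynomial field, and let $\cM$ be normally attracting for its average
\[
 \bar Z(x)=\frac1{2\pi}\int_0^{2\pi}\mathcal R_{-\theta}Z(\mathcal R_\theta x)\,d\theta .
\]
Suppose that $\cM$ has a readout to $S^1\times\cN$, with induced field $\bar g$, which turns $\mathcal R_\theta$ into the rotation of $S^1$ by $\theta$. Then for large $\omega\in2\pi\mathbb N$ the field $\omega\mathcal Jx+Z(x)$ has a normally attracting manifold, which tends to $\cM$. Its basin eventually contains any given compact subset of the basin of $\cM$. It has a readout with induced field $(\omega,0)+\bar g+o(1)$ in $C^1$.
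\end{enumerate}
\end{lem}

\begin{proof}
(a) The linearized flow on the normal spaces of $\cM$ is block triangular, and both diagonal blocks decay at rates above $1/2$.

(b) The graph is $y=\int_0^\infty e^{-Bt}\psi(\varphi^{-t}x)\,dt$. It is invariant, and it is $C^1$ by the tangential estimate. The normal dynamics is block triangular as in (a).

(c) Apply persistence to $f_1(x,\phi_\lambda(x))$, and then apply (a).

(d) Diagonalize $\mathcal J$ over $\mathbb C$. The operator $\chi\mapsto D\chi\,\mathcal Jx-\mathcal J\chi$ multiplies each monomial vector field by a constant. This constant is zero exactly for the monomials that survive averaging. So some real polynomial field $\chi$ is mapped to $Z-\bar Z$. The substitution $x=x'+\chi(x')/\omega$ turns the field into
\begin{equation}\label{e:nf}
 \omega\mathcal Jx'+\bar Z(x')+O(1/\omega),
\end{equation}
with the error measured in $C^1$ on compact sets.

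Let $\varphi_\omega^t$ be the flow of \eqref{e:nf}. The field $\bar Z$ commutes with the rotations, so $\mathcal R_{-\omega t}\varphi^t_\omega$ converges to the flow of $\bar Z$ in $C^1$ for bounded $t$. Since $\mathcal R_\omega=I$, persistence applies to the map $\varphi^1_\omega$ and gives a manifold $\cM_\omega$. For small $|t|$ the set $\varphi^t_\omega(\cM_\omega)$ is compact, invariant under $\varphi_\omega^1$, and contained in the basin of $\cM_\omega$. It therefore lies in $\cM_\omega$, so $\cM_\omega$ is invariant under the flow. Finally, use the given readout in the variable $x'$. It maps $\omega\mathcal Jx'$ exactly to $(\omega,0)$, and the other terms of \eqref{e:nf} to $\bar g+o(1)$.
\end{proof}

\section{The dynamics of a quadratic loop}

A \emph{loop} is a system in a real vector $\ba$ and scalars $S,b$ of the form
\begin{equation}\label{e:loop}
\begin{gathered}
 \dot\ba=-\Lambda\ba+\bd\,\dot S,\qquad q=\norm{C\ba}^2,\\
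 \dot S=3(q-S)-b,\qquad \dot b=q-S-b,
\end{gathered}
\end{equation}
where $\Lambda+\Lambda^T>2I$ and $C\bd=0$.

The pair $(S,b)$ is a linear filter of $q$, with decay rates $2\pm\sqrt2>1/2$. The impulse response of $S$ is
\[
 (\tfrac32-\sqrt2)e^{-(2-\sqrt2)t}+(\tfrac32+\sqrt2)e^{-(2+\sqrt2)t}>0 .
\]
Without the offset it is $3e^{-3t}$. Consequently, $S\ge0$ on every compact invariant set, and along every solution that starts with $S=b=0$.

We build loops from oscillators. Let $\ba$ have complex coordinates $a_k$, indexed by a finite set of positive integers, called frequencies. Let $q(\ba)$ be a nonnegative real quadratic form, and consider
\begin{equation}\label{e:osc}
 \dot a_k=(\ii k\omega-\lambda_k)a_k+r_k\,(q-S-b/3).
\end{equation}
This gives a loop, with $\bd=(r_k/3)_k$, whenever all $\lambda_k>1$ and $q$ vanishes at $(r_k)_k$.

Let $\mathcal R_\theta$ multiply $a_k$ by $e^{\ii k\theta}$ and fix $S,b$. Put $a_{-k}=\bar a_k$, and give the monomial $a_ka_l$ the \emph{index} $k+l$. Let $q_k$ be the part of $q$ of index $k$. The averaged system of Lemma~\ref{l:tools}(d) consists of
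\begin{equation}\label{e:avg}
 \dot a_k=-\lambda_ka_k+r_kq_k(\ba)
\end{equation}
and of the filter $(S,b)$ driven by $q_0$. By Lemma~\ref{l:tools}(b) and (d), it is enough to find a normally attracting manifold of \eqref{e:avg}, with a readout as in (d). For large $\omega\in2\pi\mathbb N$, the loop then has such a manifold too, and its basin contains a point with $S=b=0$.

\begin{lem}\label{l:cycle}
There is a loop with $\ba\in\Real^6$ and $C$ a single row that has a normally attracting periodic orbit $\cM_0$, on which $C\ba$ takes both signs. Its basin contains a point $(\ba_0,0,0)$.
\end{lem}

\begin{proof}
Use the frequencies $1,2,3$, the output $C\ba=2\re(a_1+a_2+a_3)$, and
\begin{align*}
 (\lambda_1,\lambda_2,\lambda_3)&=\bigl(3,\ \lambda,\ 8(\lambda+12)\bigr),\\
 (r_1,r_2,r_3)&=\bigl(12+4\ii,\ (1+\ii)\lambda,\ -(1-\ii)(\lambda+12)\bigr),
\end{align*}
with $\lambda$ large. Then $\re(r_1+r_2+r_3)=0$, as required. System \eqref{e:avg} reads
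\begin{align*}
 \dot a_1&=-3a_1+8(3+\ii)(\bar a_1a_2+\bar a_2a_3),\\
 \dot a_2&=\lambda\bigl(-a_2+(1+\ii)(a_1^2+2\bar a_1a_3)\bigr),\\
 \dot a_3&=(\lambda+12)\bigl(-8a_3-2(1-\ii)a_1a_2\bigr).
\end{align*}
Put $\rho=|a_1|^2$. The limiting fast system is complex affine in $(a_2,a_3)$. Its characteristic polynomial is $s^2+9s+8(1+\rho)$, whose roots have negative real parts. Its equilibrium is
\[
 a_2=\frac{(1+\ii)a_1^2}{1+\rho},\qquad a_3=-\frac{a_1^3}{2(1+\rho)} .
\]
Substitution gives
\[
 \dot a_1=\Bigl(-3+\frac{(16+32\ii)\rho+40\ii\rho^2}{(1+\rho)^2}\Bigr)a_1,
 \qquad
 \dot\rho=2\rho\Bigl(-3+\frac{16\rho}{(1+\rho)^2}\Bigr).
\]
The last expression vanishes at $\rho=3$, with derivative $-3$. The motion on this circle is a rigid rotation, so the circle is normally attracting.

By Lemma~\ref{l:tools}(c), for large $\lambda$ system \eqref{e:avg} has a normally attracting closed curve with readout $\arg a_1$. Along it, $C\ba$ is close to a nonzero trigonometric polynomial in $\arg a_1$ with mean zero, so it takes both signs. This remains true in the loop for large $\omega$. There the induced field is $\omega+O(1)\neq0$, so the curve is a periodic orbit.
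\end{proof}

\begin{lem}\label{l:univ}
Given $\cN$, $f$ and $\eps$, there is a loop with square $C$ that has a normally attracting manifold $\cM_0$ on which $q>0$. It has a readout to $S^1\times\cN$ whose induced field satisfies \eqref{e:close}. Its basin contains a point $(\ba_0,0,0)$.
\end{lem}

\begin{proof}
The loop has only one scalar nonlinearity. We make it evaluate a whole arithmetic circuit by giving each intermediate result its own frequency.

\emph{Step 1: a polynomial target.} Embed $\cN$ in $\Real^d$, and let $\pi_\cN$ be the nearest-point projection of a tubular neighbourhood. The manifold $\cN$ is invariant for the field $\tau f(\pi_\cN x)-(x-\pi_\cN x)$. It is normally attracting for $\tau=0$, and hence for some small $\tau>0$, which we fix. Approximate this field in $C^1$ near $\cN$ by a polynomial field $\hat f$. By persistence, $\hat f$ has a normally attracting manifold with readout $\pi_\cN$, and its induced field is as close to $\tau f$ as we wish.

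Products can be expressed through squares. So there are real polynomials $X_1,\dots,X_\ell$, with $\ell\ge2d$, such that:
\begin{itemize}
\item $X_j=x_j$ for $j\le d$;
\item for $j>d$, $X_j$ is a real linear combination of $1$ and the $X_i,X_i^2$ with $i<j$;
\item $X_{\ell-d+j}=2x_j+\hat f_j(x)$ for $j\le d$.
\end{itemize}

\emph{Step 2: the frequencies.} Let $k_*=2\cdot10^\ell$. The numbers $10^j$ and $2\cdot10^j$, for $1\le j\le\ell$, are \emph{signal frequencies}. They will carry $X_j$ and $X_j^2$. The other integers in $[1,k_*]$ are \emph{clock frequencies}.

Every clock frequency $k\ge2$ is a sum $k'+k''$ of two clock frequencies. Indeed, take $k'=1$, unless $k-1$ is a signal frequency, in which case take $k'=2$.

For $k=10^j$ and $l\in\{10^i,2\cdot10^i\}$ with $i\ne j$, the numbers $k-1$, $|k-l|$ and $k+l$ are clock frequencies. Define the following polynomials of index $k$:
\[
 \beta_{k,0}=a_1a_{k-1},\qquad \beta_{k,l}=\tfrac12(a_la_{k-l}+\bar a_la_{k+l}).
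\]
Suppose that $a_r=e^{\ii r\theta}$ for all clock frequencies $r$, and that $a_l=Xe^{\ii l\theta}$. Then
\begin{equation}\label{e:shift}
 \beta_{k,0}=e^{\ii k\theta},\qquad \beta_{k,l}=(\re X)\,e^{\ii k\theta}.
\end{equation}

\emph{Step 3: the averaged system.} We prescribe
\begin{align*}
 \dot a_1&=-2a_1+6\bar a_1a_2-4\bar a_2a_3,\\
 \dot a_k&=-2a_k+\beta_{k,10^{\ell-d+j}} &&(k=10^j,\ j\le d),\\
 \dot a_k&=\lambda(-a_k+\psi_k)&&(\text{all other }k\le k_*).
\end{align*}
Here $\psi_k=a_{k'}a_{k''}$ for a clock frequency, and $\psi_k=a_{k/2}^2$ for $k=2\cdot10^j$. For $k=10^j$ with $j>d$, $\psi_k$ is the linear combination defining $X_j$, with $1,X_i,X_i^2$ replaced by $\beta_{k,0},\beta_{k,10^i},\beta_{k,2\cdot10^i}$.

Order the fast variables by listing first the clock frequencies and then the signal frequencies, each in increasing order. The fast system is then triangular, and all its eigenvalues are $-1$. At its equilibrium $a_k=a_1^k$ for every clock frequency. Writing $a_1=\sqrt\rho\,e^{\ii\theta}$, the reduced system has
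\[
 \dot\theta=0,\qquad \dot\rho=2\rho(-2+6\rho-4\rho^2).
\]
So $\rho=1$ attracts at rate $4$.

On $\rho=1$ write $a_{10^j}=x_je^{\ii10^j\theta}$ for $j\le d$. By \eqref{e:shift}, the imaginary part of $x$ decays at rate $2$. For real $x$, induction on $j$ shows that the signal variables carry $X_j(x)$ and $X_j(x)^2$. Hence $\dot x=\hat f(x)$.

By Lemma~\ref{l:tools}(a) and (c), for large $\lambda$ the prescribed system has a normally attracting manifold with readout $(\theta,\pi_\cN(\re x))$. This readout is of the kind required in Lemma~\ref{l:tools}(d). Its induced field is as close to $(0,\tau f)$ as we wish.

\emph{Step 4: the form $q$.} The prescribed system is $\dot a_k=-\lambda_ka_k+P_k$, where $\lambda_k\ge2$ and $P_k$ is a homogeneous quadratic polynomial of index $k$. Choose $\Gamma$ so large that
\[
 \hat q=\Gamma\sum_{k\le k_*}|a_k|^2+\sum_{k\le k_*}(P_k+\bar P_k)
\]
is positive definite. Its part of index $k$ is $P_k$, for $1\le k\le k_*$. Add one more frequency $3k_*$, with $\lambda_{3k_*}=2$. Put all $r_k=1$ and
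\[
 q(\ba)=\hat q(a_1-a_{3k_*},\dots,a_{k_*}-a_{3k_*}).
\]
Then $q\ge0$ and $q$ vanishes at $(r_k)_k$. Let $C$ be the square root of its matrix.

Monomials containing $a_{\pm3k_*}$ have index $0$, $\pm6k_*$, or $\pm3k_*\pm k$ with $1\le k\le k_*$. None of these is one of our frequencies. So \eqref{e:avg} is the prescribed system together with $\dot a_{3k_*}=-2a_{3k_*}$. On its attracting manifold $a_{3k_*}=0$ and $a_1\ne0$, so $q>0$. Taking $\omega$ large completes the proof.
\end{proof}

\section{The mean field of a weakly controlled system}\label{a:real}

We now show that every loop occurs in a limit of mean fields. Fix a loop and a vector $\ba_0$. Put $\Lambda_0=\Lambda/2$ and
\[
\begin{array}{lll}
 G_1=C^T,&\Omega=I&\text{for TD(0)},\\[1mm]
 G_1=(I-\Lambda_0)^TC^T,\quad&\Omega=I+G_1G_1^T\quad&\text{for Sarsa(0)}.
\end{array}
\]
Rescaling $\ba$ makes $C$ as small as we like without changing $\Lambda$, $q$, $S$ or $b$. We may therefore assume that $\Lambda_0+\Lambda_0^T>\Omega$. Define
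\[
 \Sigma=\Lambda_0(\Lambda_0+\Lambda_0^T-\Omega)^{-1}\Lambda_0^T,\qquad \Phi=I-\Lambda_0^T\Sigma^{-1}.
\]
Then $\Sigma>0$ and $\Lambda_0^T\Sigma^{-1}\Lambda_0=\Lambda_0+\Lambda_0^T-\Omega$. It follows that
\begin{equation}\label{e:Phi}
 \Sigma-\Phi\Sigma\Phi^T=\Omega,\qquad 2\Sigma(I-\Phi^T)=\Lambda .
\end{equation}
In particular, $\Phi$ is stable. Let $P=\sum_{k\ge0}(\Phi^T)^k\Phi^k\ge I$.

The LQ problem depends on three parameters $\mu,\kappa,p>0$, with $\kappa\norm{\ba_0}<\mu$. Write the state as
\[
 \bx=(\by+\kappa z\bd,\ z),\qquad z\in\Real,
\]
and call $(\by,z)$ the \emph{adapted coordinates}. The problem is
\begin{equation}\label{e:problem}
\begin{gathered}
 \by_{t+1}=\Phi\by_t+G_1\bu_t,\qquad z_{t+1}=(1-p^2)z_t,\\
 c=\mu\bigl(\norm\by^2+p^2z^2\bigr)+\frac{\kappa^2}{p}\norm\bu^2,\\
 c_f=\mu(\by^TP\by+z^2)+2\kappa z\,\ba_0^T\by .
\end{gathered}
\end{equation}
Its costs are positive definite and $F$ is stable. The algorithm runs in the coordinates $\bx$, but we write matrices in adapted coordinates. We first let $p\to0$, and constants in $O(p)$ may depend on $\mu$ and $\kappa$.

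The cost of the zero control is bounded as $p\to0$, so $\Pi^*$ is bounded. Also $R^{-1}=O(p)$. The blocks of the Riccati equation \eqref{e:bellman} therefore give
\[
 \Pi^*_{yy}=\mu I+\Phi^T\Pi^*_{yy}\Phi+O(p),\qquad \Pi^*_{yz}=\Phi^T\Pi^*_{yz}+O(p).
\]
Thus $\Pi^*_{yz}=O(p)$. The last block then gives $(1-\gamma(1-p^2)^2)\Pi^*_{zz}=p\mu+O(p^2)$. Hence
\begin{equation}\label{e:Pistar}
 \Pi^*\to\mu\diag(P,1),\qquad J^*\to\mu(1+\tr P+\kappa^2\bd^TP\bd).
\end{equation}
The block $\Theta^*_{11}$ has the same limit as $\Pi^*$, while $\Theta^*_{21}$ is bounded and $\Theta^*_{22}=R+O(1)$. For both algorithms and small $p$ we obtain
\begin{equation}\label{e:lower}
 W^*\ge\tfrac34\mu I .
\end{equation}

For TD(0) put $\bv=\by$, $\tilde\Phi=\Phi$, $\tilde\Sigma=\Sigma$ and $\tilde\bd=\bd$. For Sarsa(0) put
\[
 \bv=\begin{pmatrix}\by\\\bu\end{pmatrix},\quad
 \tilde\Phi=\begin{pmatrix}\Phi&G_1\\0&0\end{pmatrix},\quad
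 \tilde\Sigma=\begin{pmatrix}\Sigma&0\\0&I\end{pmatrix},\quad
 \tilde\bd=\begin{pmatrix}\bd\\0\end{pmatrix}.
\]
In both cases \eqref{e:Phi} gives $\tilde\Sigma=\sum_k\tilde\Phi^k(\tilde\Phi^T)^k$. Introduce coordinates $(Y,\be,S,b)$ on the weights by
\begin{equation}\label{e:coords}
 \bs^T(W-W^*)\bs=\bv^TY\bv+2\kappa z\,\be^T\bv+Sz^2 .
\end{equation}
For TD(0) write $\be=\ba$ and $q=\norm{C\ba}^2$. For Sarsa(0) write $\be=(\ba,\be_u)$ and $q=\norm{\be_u}^2$.

\begin{lem}\label{l:limit}
On bounded sets of the coordinates \eqref{e:coords}, $L_W=O(p)$ and $J(L_W)-J^*\to q$ uniformly as $p\to0$. If first $p\to0$ and then $\kappa\to0$, the mean field converges in $C^1$ on bounded sets to the field
\begin{equation}\label{e:limit}
\begin{aligned}
 \dot Y&=-\mathcal YY,&\qquad
 \dot\be&=-2\tilde\Sigma(I-\tilde\Phi^T)\be+\tilde\bd\,\dot S+\mathcal LY,\\
 \dot S&=3(q-S)-b-\tr Y,&\qquad
 \dot b&=q-S-b-\tr Y .
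\end{aligned}
\end{equation}
Here $\mathcal Y$ and $\mathcal L$ are linear maps that do not depend on $\mu$, and $\tr(Y\,\mathcal YY)\ge\tr Y^2$.
\end{lem}

\begin{proof}
\emph{Step 1: the limit $p\to0$.} We have $L_W=O(p)$ and $L^*=O(p)$. Up to an error $O(p^2)$, the difference $L_W-L^*$ equals $-R^{-1}G^TEF$ for TD(0), and $-R^{-1}E_{21}$ for Sarsa(0). Let $\mathbf 1_z$ be the last basis vector of the adapted coordinates. Since $R=(\kappa^2/p)I$, in both cases
\[
 \Delta_W=O(p),\qquad \mathbf 1_z^T\Delta_W\mathbf 1_z=pq+O(p^2).
\]
The same two estimates hold for $\Delta(L_W)$.

In the coordinates $(\bv,z)$,
\[
 A_W=\begin{pmatrix}\tilde\Phi+O(p)&O(p)\\0&1-p^2\end{pmatrix}.
\]
This matrix has an eigenvector $\bmode=\mathbf 1_z+O(p)$, with last entry $1$, for the eigenvalue $1-p^2$. By \eqref{e:D},
\begin{equation}\label{e:slow}
 \bmode^TD\bmode=\bigl(\gamma(1-p^2)^2-1\bigr)\bmode^TE\bmode+\bmode^T\Delta_W\bmode=p(q-S)+O(p^2).
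\end{equation}
A frozen trajectory is the sum of its slow part $(1-p^2)^kz_0\bmode$ and a transient part. The transient part decays geometrically in $k$, uniformly in small $p$. Insert this decomposition into \eqref{e:h} and expand.

The terms with no transient factor form geometric series. They are evaluated by \eqref{e:slow}, by $\Ex z_0^2=1$ and $\Ex z_0^4=3$, and by the fact that $p\sum_k\gamma^k(1-p^2)^{jk}\to1$ for fixed $j$. The terms with a transient factor converge, by dominated convergence, to their values at $p=0$. At $p=0$ the trajectory is $\bs_k=(\bv_k,z_0)$ with $\bv_k=\tilde\Phi^k\bv_0$, and the mean TD error is
\[
 d_k=\bv_{k+1}^TY\bv_{k+1}-\bv_k^TY\bv_k+2\kappa z_0\,\be^T(\bv_{k+1}-\bv_k).
\]
Thus the matrix part of \eqref{e:h}, with $\bs_k$ in adapted coordinates, and its offset part converge to
\begin{equation}\label{e:N}
\begin{aligned}
 N&=\sum_k\Ex[d_k\bs_k\bs_k^T]+\bigl(3(q-S)-b\bigr)\mathbf 1_z\mathbf 1_z^T,\\
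 N_b&=\sum_k\Ex d_k+q-S-b .
\end{aligned}
\end{equation}

All these expressions are holomorphic in $(Y,\be,S,b)$, with $q$ read as a polynomial. The estimates hold uniformly on bounded complex sets. By Cauchy's estimates the convergence therefore holds in $C^1$. The same decomposition, applied to \eqref{e:regret}, gives $J(L_W)-J^*\to q$.

\emph{Step 2: the limit $\kappa\to0$.} Up to the order of its entries, the original vector $\bs$ is $\Psi(\bv,z)$, where $\Psi=\left(\begin{smallmatrix}I&\kappa\tilde\bd\\0&1\end{smallmatrix}\right)$. The original weight matrix thus moves with velocity $\Psi N\Psi^T$. Hence
\begin{equation}\label{e:MNM}
\begin{gathered}
 \frac{d}{dt}\begin{pmatrix}Y&\kappa\be\\\kappa\be^T&S\end{pmatrix}=MNM,\\
 M=\Psi^T\Psi=\begin{pmatrix}I&\kappa\tilde\bd\\\kappa\tilde\bd^T&1+\kappa^2\norm\bd^2\end{pmatrix}.
\end{gathered}
\end{equation}
Moreover, $\bv_0=\bg-\kappa z_0\tilde\bd$, where $(\bg,z_0)$ is standard Gaussian. So \eqref{e:N} is a polynomial in $\kappa$ and the coordinates. Put $\bg_k=\tilde\Phi^k\bg$ and
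\[
 \mathcal YY=\sum_k\Ex\bigl[(\bg_k^TY\bg_k-\bg_{k+1}^TY\bg_{k+1})\,\bg_k\bg_k^T\bigr].
\]
The odd moments of $z_0$ vanish, and $\sum_kd_k$ telescopes. Therefore
\begin{align*}
 N_{vv}&=-\mathcal YY+O(\kappa),\\
 N_{zz}&=3(q-S)-b-\tr Y+O(\kappa),\\
 N_b&=q-S-b-\tr Y+O(\kappa),\\
 N_{vz}&=2\kappa\sum_k\Ex\bigl[\bg_k(\bg_{k+1}-\bg_k)^T\bigr]\be+\kappa\mathcal L_1Y+O(\kappa^2)\\
 &=-2\kappa\tilde\Sigma(I-\tilde\Phi^T)\be+\kappa\mathcal L_1Y+O(\kappa^2),
\end{align*}
with a linear map $\mathcal L_1$. The diagonal blocks of $MNM$ differ from those of $N$ by $O(\kappa)$, and
\[
 (MNM)_{vz}=N_{vz}+\kappa\tilde\bd N_{zz}+\kappa N_{vv}\tilde\bd+O(\kappa^2).
\]
Dividing the last equation by $\kappa$ gives \eqref{e:limit}, with $\mathcal LY=\mathcal L_1Y-(\mathcal YY)\tilde\bd$.

Finally, \eqref{e:diss} with $\gamma=1$ gives $\tr(Y\,\mathcal YY)\ge\frac12\Ex(\bg^TY\bg)^2\ge\tr Y^2$.
\end{proof}

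\begin{cor}\label{c:embed}
The loop \eqref{e:loop} is the restriction of \eqref{e:limit} to an invariant subspace. Every normally attracting manifold of the loop is normally attracting for \eqref{e:limit}.
\end{cor}

\begin{proof}
The subspace $Y=0$ is invariant and attracts at rate at least $1$. For TD(0), the restriction to it is the loop, by \eqref{e:Phi}. For Sarsa(0), the restriction has
\[
 \dot\ba=-\Lambda\ba+\bd\dot S,\qquad \dot\be_u=2G_1^T\ba-2\be_u=C(2I-\Lambda)\ba-2\be_u .
\]
Since $C\bd=0$, it follows that $\frac d{dt}(\be_u-C\ba)=-2(\be_u-C\ba)$. On $\be_u=C\ba$ we obtain the loop. Now apply Lemma~\ref{l:tools}(a).
\end{proof}

\section{The proof of the main theorems}\label{a:proof}

We first pass from the mean flow to the algorithm. We allow \emph{disturbances}: independent centred Gaussian vectors added to the successor states and to the greedy controls. Their covariances are bounded and depend only on the time since the start of the episode.

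\begin{lem}\label{l:lock}
Let $\cB$ be a compact convex set of weights on which $W>0$ and $\norm{F+GL_W}_*<1$, for one fixed operator norm. Restrict the mean flow to the interior of $\cB$, and let $\cM$ be an asymptotically stable compact invariant set with basin $U$. Then statement (i) of Theorem~\ref{t:cycle} holds.
\end{lem}

\begin{proof}
We may assume $\sigma\le1$. Modify the algorithm by using the Euclidean projection $\bar w_t$ of $w_t$ onto $\cB$ in the gain and in the TD error. The gain and the coefficients of the TD error are then bounded Lipschitz functions of $w_t$, and so is $h(\bar w_t)$. The two algorithms agree as long as $w_t\in\cB$.

\emph{Step 1: one episode.} Let episode $j$ start at time $t_j$ and contain $\ell_j$ updates. Put $\eta_j=\alpha'_{t_j}$. Let $Z_j$ be $\ell_j$ times the sum of $1$, $\norm{\bs_{t_j}}$, and the norms of the disturbances in the episode. The pair $(\ell_j,Z_j)$ is independent of the earlier episodes, its law does not depend on $j$, and all its moments are finite.

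Because of the common norm, states and controls in the episode are $O(Z_j)$. Each update direction $\delta_t(\bs_t\bs_t^T,1)$ is then $O(Z_j^4)$, and the weight moves by $O(\eta_jZ_j^5)$ during the episode.

Compare the episode with one that has the same randomness and the weight frozen at $\bar w_{t_j}$. The states and controls differ by $O(\eta_jZ_j^7)$, and the update directions by $O(\eta_jZ_j^{10})$. Using also \eqref{e:cap}, we obtain
\begin{gather*}
 w_{t_{j+1}}=w_{t_j}+\eta_j\bigl(h(\bar w_{t_j})+\mathcal D_j\bigr)+\mathcal E_j,\\
 \mathcal E_j=O\bigl(\eta_j^2Z_j^{11}+(\eta_j-\eta_{j+1})Z_j^5\bigr),
\end{gather*}
where the $\mathcal D_j$ are martingale differences with bounded conditional variances.

\emph{Step 2: the accumulated error.} Clearly $\sum_j\eta_j^2\le\sigma^2$. By the law of large numbers $t_j\le2j/p$ eventually, so monotonicity gives $\sum_j\eta_j=\infty$ almost surely. Conditioning on $t_j$, and then summing over all times instead of starting times, gives
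\[
 \Ex\sum_j(\eta_j-\eta_{j+1})Z_j^5\le\sum_t\Ex\bigl[(\alpha'_t-\alpha'_{t+\ell_0})Z_0^5\bigr]\le\alpha'_0\,\Ex[\ell_0Z_0^5]=O(\sigma).
\]
Define
\[
 \Xi_i=\sup_{k\ge i}\Bigl\Vert\sum_{j=i}^k\eta_j\mathcal D_j\Bigr\Vert+\sum_{j\ge i}\norm{\mathcal E_j}+\sup_{j\ge i}\eta_jZ_j^5 .
\]
Doob's inequality bounds the first term, and the last term is at most $(\sum_{j\ge i}\eta_j^2Z_j^{10})^{1/2}$. Hence $\Ex\,\Xi_0=O(\sigma)$. Also $\Xi_i\le2\Xi_0$, and $\Xi_i\to0$ almost surely.

\emph{Step 3: trapping.} Enlarge $\cK$ to a compact neighbourhood of $\cM$ in $U$. The closure $\cK'$ of its forward orbit is a compact subset of $U$. Choose $\varrho>0$ and $t_*\ge1$ with two properties: the closed $\varrho$-neighbourhood of $\cK'$ lies in $U$, and the $\varrho$-neighbourhood of $\varphi^t(\cK)$ lies in $\cK$ for all $t\ge t_*$.

Group the episodes into consecutive blocks, on each of which $\sum\eta_j$ lies in $[t_*,t_*+1]$. Suppose that a block starts in $\cK$, with episode $i$. By Gronwall's inequality, throughout the block the weights stay within $O(\Xi_i)$ of the solution of the mean flow with the same starting point.

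If $\Xi_0$ is below a suitable constant, this distance is below $\varrho$. By induction, every block then starts in $\cK$, and the weights never leave a compact subset of $U\subset\cB$. By Markov's inequality this event has probability $1-O(\sigma)$.

On this event the tracking error tends to zero, so the interpolated weights form a bounded asymptotic pseudotrajectory of the mean flow. The limit set of such a trajectory is nonempty, compact and invariant \cite[Theorem 5.7]{Benaim}. A compact invariant subset of the basin lies in $\cM$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:cycle} and \ref{t:main}]
Take the loop, $\cM_0$ and $\ba_0$ from Lemma~\ref{l:cycle} or Lemma~\ref{l:univ}, respectively. Rescale them as in Appendix~\ref{a:real}, and consider problem \eqref{e:problem}. In the first case $n=7$ and $m=1$. In the second case $m=n-1$.

By Corollary~\ref{c:embed}, $\cM_0$ is normally attracting for \eqref{e:limit}. Its basin contains the point $w^\circ=(0,\be_0,0,0)$, where $\be_0=\ba_0$ for TD(0) and $\be_0=(\ba_0,C\ba_0)$ for Sarsa(0).

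\emph{Step 1: the choice of $\mu$ and $\cB$.} Let $q_*>0$ be the maximum of $q$ on $\cM_0$ in the first case, and its minimum in the second. Fix $\mu$ with
\[
 \mu(1+\tr P)<\eps q_* .
\]
On $\cM_0$ and on the forward orbit of $w^\circ$ we have $Y=0$ and $S\ge0$. For large $r$, these sets and the origin therefore lie in the interior of the compact convex set
\[
 \cB=\bigl\{\norm Y\le\mu/4,\ \ S\ge-\mu/4,\ \ \norm{(\be,S,b)}\le r\bigr\}.
\]
Restrict all fields to this interior. Basins are open, so we can fix $0<\eps'\le\eps\mu/4$ such that the points $w^\pm=(\pm\eps'I,\be_0,\pm\eps',0)$ belong to the basin of $\cM_0$.

\emph{Step 2: the choice of $\kappa$ and $p$.} Take $\kappa$ small, and then $p$ small. By Lemma~\ref{l:limit} and persistence, $h$ has a normally attracting manifold $\cM$ close to $\cM_0$. Its basin $U$ contains $w^\pm$ and a fixed neighbourhood of $w^\circ$. In the first case $\cM$ is a periodic orbit, and in the second case \eqref{e:close} holds.

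The claims on $J$ follow from $J(L_W)-J^*\to q$, from \eqref{e:Pistar}, and from the choice of $\mu$. For the minimum in Theorem~\ref{t:cycle}, note that $q$ has a zero on $\cM_0$, because $C\ba$ changes sign.

By \eqref{e:lower}, in adapted coordinates $W\ge(\mu/2-\kappa r)I>0$ on $\cB$. Consider the norm $\max\{(\by^TP\by)^{1/2},|z|\}$. The matrix $\Phi$ is a strict contraction for $(\by^TP\by)^{1/2}$, the gain is $O(p)$, and $z$ is multiplied by $1-p^2$. Hence $\norm{F+GL_W}_*<1$ on $\cB$. In particular, $F+GL^*$ is stable. Lemma~\ref{l:lock} now gives (i).

\emph{Step 3: statement (ii).} If $\kappa\norm{\be_0}<\eps'$, then at $w^\pm$ we have, in adapted coordinates,
\[
 0<\pm(W-W^*)<2\eps'I<\eps W^* .
\]
For TD(0), \eqref{e:problem} and \eqref{e:Pistar} show that the coordinates of $(Q^f,0)$ tend to $w^\circ$ as $p\to0$. So $(Q^f,0)\in U$.

\emph{Step 4: openness and disturbances.} Now regard $\cB$ as a fixed set of weights, and fix the norm above. The strict contraction on $\cB$ survives small changes of the problem. The $k$th term of the mean field is $\gamma^k$ times a polynomial in $w$, $L_W$, the problem data and the covariances of the disturbances. On $\cB$, this polynomial and its derivatives in $w$ grow at most polynomially in $k$, uniformly for nearby data and bounded covariances.

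Small changes of $(F,G,Q,R,Q^f,p)$ and uniformly small disturbances thus change $h$ little in $C^1$ on $\cB$. The quantities $W^*$ and $J$ depend continuously on the problem, and all our inequalities are strict. By persistence and Lemma~\ref{l:lock}, everything proved so far remains true.

\emph{Step 5: statement (iii).} Take any $w_0$ and any schedule. Condition on the event that each of the first $k$ episodes of TD(0) stops at once. This event has probability $p^k>0$ and is independent of the initial states. Put $\phi_t=(\bx_t\bx_t^T,1)$ and $\tilde w_t=w_t-(Q^f,0)$. For $t<k$,
\[
 \tilde w_{t+1}=\tilde w_t-\alpha_t\langle\tilde w_t,\phi_t\rangle\phi_t,
\]
where the $\bx_t$ are independent standard Gaussians. The form $\Ex\langle\,\cdot\,,\phi_t\rangle^2$ is positive definite on the weights. By \eqref{e:cap}, there are constants $c_1,c_2>0$ with
\[
 \Ex\norm{\tilde w_{t+1}}^2\le\bigl(1-c_1\alpha'_t+c_2(\alpha'_t)^2\bigr)\Ex\norm{\tilde w_t}^2 .
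\]
So the conditional mean of $\norm{\tilde w_k}^2$ tends to zero as $k\to\infty$.

Let $\cK\subset U$ be a compact neighbourhood of $(Q^f,0)$. Choose $k$ so large that $w_k\in\cK$ with conditional probability at least $1/2$, and that $c_\cK(\sum_{t\ge k}(\alpha'_t)^2)^{1/2}\le1/2$. A new episode starts at time $k$, so (i) applies from that time on. The event in (iii) therefore has probability at least $p^k/4$.
\end{proof}

\end{document}
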